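# VALUE ITERATION ON A FINITE MARKOV DECISION PROCESS: AN ASYMPTOTIC FORMULA UNIFORM IN THE RETURNS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A system has states $1,\dots,S$ and is controlled by actions from a finite set $A$. Action $a$ in state $s$ earns the return $r(s,a)$ and leads to state $s'$ with probability $q(s'\mid s,a)$. When the process stops in state $s$, a terminal return $X(s)$ is paid. We call $\theta=(r,X)$ the returns, and write $\|\theta\|$ for the largest absolute value among them. Throughout, $\delta>0$ is a lower bound for the nonzero transition probabilities. Nothing is assumed about chain structure or periodicity.

A rule is a function from states to actions, and $F$ is the set of rules. An $n$-step policy is a sequence $(f_n,\dots,f_1)$ of rules, $f_t$ being used when $t$ steps remain. The greatest expected return $V_n(s)$ obtainable in $n$ steps from $s$ is given by value iteration:

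$$V_0=X,\qquad V_{n+1}(s)=\max_a\Big[r(s,a)+\sum_{s'}q(s'\mid s,a)V_n(s')\Big].$$

The gain is $g=\lim_n V_n/n$.

The main theorem of Brown [5, Theorem 4.8] says that $V_n-ng$ converges along each residue class modulo some integer $N$. Brown also shows that a stationary policy loses only a bounded amount, and that an eventually periodic policy loses arbitrarily little. After work of Lanery [8], Schweitzer and Federgruen found the exact period [12] and proved that the convergence is geometric [13]. Akian and Gaubert [1] obtained the periodicity for arbitrary action sets when the optimality equation has a solution with constant gain.

All these results fix the returns before letting $n$ grow. The time needed for the limiting behavior to appear is unbounded on $\|\theta\|\le1$, even with two states (Example 3.2). This paper replaces Brown's theorem by one which holds uniformly in the returns. There are constants $C$ and $\rho<1$, *depending only on $S$ and $\delta$*, for which the following statements are true.

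For all returns, all $k\ge1$ and all $n\ge 2k$, some policy which uses a single rule outside its first $k$ and last $k$ steps comes within $C\rho^k\|\theta\|$ of $V_n$ in every state (Theorem 4.6). Thus, when $\|\theta\|\le 1$, a loss of at most $\epsilon$ needs only $O(\log(1/\epsilon))$ exceptional steps, whatever the horizon and however nearly the competing rules are tied.

For each $k$ there are finitely many linear functions $G_p(\theta)$ and $H_{p,n}(\theta)$, determined by $q$, with $H_{p,n+N}=H_{p,n}$, such that

$$\Big|V_n(s)-\max_p\big[nG_p(\theta)+H_{p,n}(\theta)\big](s)\Big|\le C\rho^k\|\theta\| \tag{1}$$

for all $\theta$, all $s$ and all $n\ge3k$ (Theorem 4.7). Here $N$ is the least common multiple of the periods of the ergodic sets of all the rules. Brown's theorem follows on fixing $\theta$, and no smaller modulus serves for all returns (Corollary 4.8).

Examples in Section 3 show that the exceptional steps at the beginning cannot be omitted, that the loss in Theorem 4.6 cannot in general decay faster than geometrically, and that the constants must depend on $\delta$. The constants supplied by the proof are very poor, and we do not determine the best $\rho$.

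The last section uses the uniformity to extend Brown's theorem to problems with strictly feasible constraints on expected costs. It also treats criteria which are continuously differentiable, or locally Lipschitz and semialgebraic, functions of the expected state-action frequencies. For constrained problems, convergence of the optimal return *per step* is known [2], [3]. We show that the *total* return, less its linear term, is asymptotically periodic. The limit need not be the one found by applying Brown's theorem to the Lagrangian (Example 5.4).

The closest precedent for (1) concerns deterministic transitions. There the powers of a max-plus matrix are exactly a maximum of linear-plus-periodic terms after $O(S^2)$ steps, whatever the weights. This is Nachtigall's expansion [10], developed by Sergeev and Schneider [14]. Its proof removes and inserts cycles in a known path, which a policy facing random transitions cannot do. We borrow from it the selection of disjoint recurrent sets in order of gain. Our main new step is to show that $V_n$ is convex in $n$ along arithmetic progressions of a suitable step, up to a geometrically small error which is uniform in the returns (Lemma 4.3). The device of a rising minimum and a falling maximum used in that proof is classical; compare [16]. The turnpike theorems for discounted problems [15], [9] address a different question, namely when the first decision is exactly optimal for the infinite horizon.

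## 2. Preliminaries.

For $f\in F$, let $R_f$ be the vector with coordinates $r(s,f(s))$ and $Q_f$ the matrix with entries $q(s'\mid s,f(s))$. Put $L_fY=R_f+Q_fY$ and $TY=\max_fL_fY$, so that $V_n=T^nX$. Maxima and inequalities are taken coordinatewise, and $|\cdot|$ is the maximum norm or the corresponding operator norm. The map $T$ is monotone and does not increase distances. The vector $T^nY$ also bounds the return of any $n$-step procedure with terminal return $Y$ which randomizes or uses the history.

The letter $C$ denotes a constant depending only on $S$ and $\delta$, which may change from line to line.

Let $N$ be the least common multiple of the periods of the ergodic sets of all the $Q_f$. Fix a common multiple $M$ of $1,\dots,S$ with the following property: in every strongly connected directed graph with at most $S$ vertices and at least one arc, loops being allowed, any two vertices of the same cyclic class, equal or not, are joined by a walk of exactly $M$ arcs. Every sufficiently large common multiple will do, since there are finitely many such graphs. Thus $M$ depends only on $S$, and $N$ divides $M$.

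Let $Q_f^*$ be the Cesàro limit of the powers of $Q_f$, and put $g_f=Q_f^*R_f$.

LEMMA 2.1. *There is a $\rho_0<1$, depending only on $S$ and $\delta$, such that the following hold for every $f$.*

(a) *There are Markov matrices $P_{f,j}$ with $P_{f,j+N}=P_{f,j}$ and $|Q_f^j-P_{f,j}|\le C\rho_0^j$.*

(b) *There is a vector $h_f$, linear in $r$, with $|h_f|\le C\|\theta\|$ and $R_f+Q_fh_f=g_f+h_f$. Consequently*

$$L_f^jY=jg_f+h_f+Q_f^j(Y-h_f). \tag{2}$$

PROOF. Only the dependence of the constants needs comment; for the rest see [11, Appendix A]. From any state the chain enters an ergodic set within $S$ steps with probability at least $\delta^S$. On each cyclic class of an ergodic set, all entries of $Q_f^M$ are at least $\delta^M$, so $Q_f^M$ multiplies the oscillation of a vector there by at most $1-\delta^M$. This gives (a), with $P_{f,j}=\lim_iQ_f^{iN+j}$.

The matrices $P_{f,j}-Q_f^*$ sum to zero over a period. Hence the sums $\sum_{i<j}(Q_f^i-Q_f^*)R_f$ are asymptotically periodic and bounded by $C\|\theta\|$. Take for $h_f$ their Cesàro limit. ∎

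We also use two known results.

LEMMA 2.2. (a) *There is a rule $f^*$ such that $V_n/n\to g=g_{f^*}$.*

(b) *Consider a finite process, whose action sets may depend on the state. Suppose that the graph with an arc $(i,j)$ whenever $q(j\mid i,a)>0$ for some available $a$ is strongly connected. Then there are a number $\gamma$ and a vector $h$ with*

$$\max_a\Big[r(i,a)+\sum_jq(j\mid i,a)h(j)\Big]=\gamma+h(i)\quad\text{for all } i.$$

Part (a) is [5, Corollary 4.3]. For (b) see [4] or [11, Chapter 9].

## 3. Return of a nearly stationary policy and some examples.

DEFINITION. For $p=(f'_k,\dots,f'_1;\,f;\,f_k,\dots,f_1)\in F^{2k+1}$ and $n\ge2k$, let

$$V_n^p=L_{f'_k}\cdots L_{f'_1}\,L_f^{\,n-2k}\,L_{f_k}\cdots L_{f_1}X.$$

This is the return of an $n$-step policy which uses $f$ outside its first $k$ and last $k$ steps.

LEMMA 3.1. *There are vectors $G_p(\theta)$ and $H_{p,n}(\theta)$, linear in $\theta$ with coefficients determined by $q$, $p$ and the residue of $n$ modulo $N$, such that for $k\ge 1$ and $n\ge3k$,*

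$$|V_n^p-nG_p(\theta)-H_{p,n}(\theta)|\le Ck\rho_0^k\|\theta\|.$$

PROOF. Put $Y=L_{f_k}\cdots L_{f_1}X$, so that $|Y|\le(k+1)\|\theta\|$. Write $L_{f'_k}\cdots L_{f'_1}Z=R+QZ$, where $Q$ is a Markov matrix. Set

$$G_p=Qg_f,\qquad H_{p,n}=R+Q\big[h_f-2kg_f+P_{f,n-2k}(Y-h_f)\big],$$

and apply Lemma 2.1. ∎

In the following examples $X=0$.

EXAMPLE 3.2 (Brown's limit is not approached uniformly). In state 1 one may stay, with return 0, or move to state 2, with return $-1$. State 2 is absorbing and has return $\epsilon\in(0,1]$. Then

$$V_n(1)=\max\{0,\ (n-1)\epsilon-1\}.$$

The difference $V_n(1)-n\epsilon$ tends to $-1-\epsilon$, but is more than $1/2$ away from this limit for $n\le1/(2\epsilon)$. A formula uniform in $\epsilon$ needs both terms of the maximum.

EXAMPLE 3.3 (exceptional steps are needed at the beginning). Add to the last example a state 0, with return 0, which passes to state 1 with probability $1/2$ and otherwise stays. Start there, with $n\ge6$ and $\epsilon=1/(n-5/2)$. Moving from 1 to 2 with $t$ steps left earns a total of $(t-n+3/2)\epsilon$. This is $\epsilon/2$ for $t=n-1$, and at most $-\epsilon/2$ for smaller $t$. Hence a policy with $f_{n-1}=f_{n-2}$ loses at least $\epsilon/8>1/(8n)$. Taking $k=\lfloor n/2\rfloor$, we see that policies which are stationary until their last $k$ steps cannot guarantee a loss of $C\rho^k$.

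EXAMPLE 3.4 (the geometric order is best possible). In the two-state example of [5, Section 3], the optimal action in state 1 alternates. The recursion given there shows that the wrong action with $t$ steps left costs at least $(4/5)4^{-t}$. After each transition the system is in state 1 with probability at least $1/4$. So for $n>k+2$ a policy with $f_{k+1}=f_{k+2}$ loses at least $4^{-k-2}/5$.

EXAMPLE 3.5 (the constants must depend on $\delta$). State 2 is absorbing and has return 1. In state 1, the first action has return 0 and leads to state 2 with probability $1/j$. The second has return $1/2$ and stays. Start in state 1 with $n=2j$, fix $k$, and let $j\to\infty$. Using the first action for $j$ steps and then the second earns $j(1+e^{-1}/2)+o(j)$. Every $V_n^p(1)$ is at most $j(1+e^{-2})+o(j)$, so the loss is unbounded.

## 4. Uniform estimates for the optimal return.

Until Theorem 4.6 we assume $\|\theta\|\le1$. Fix rules $f_t$ with $V_t=L_{f_t}V_{t-1}$, and call this optimal policy $\pi$.

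A *point* $(s,t)$ stands for state $s$ with $t$ steps remaining. A point $(s',t')$ with $t'\le t$ is *reachable* from $(s,t)$ if $\pi$ leads from $(s,t)$ to $(s',t')$ with positive probability. That probability is then at least $\delta^{t-t'}$.

Put $D_t=V_{t+M}-V_t$. Then $|D_t|\le M|V_1-V_0|\le3M$. For $t\ge M$ we measure the failure of convexity by

$$m_t=\max\Big\{0,\ \max_s\,[D_{t-M}(s)-D_t(s)]\Big\}.$$

LEMMA 4.1. *For $t>M$,*

$$D_t-D_{t-M}\ge Q_{f_t}(D_{t-1}-D_{t-1-M}).$$

*In particular, $m_t$ is nonincreasing.*

PROOF. Add the two inequalities $V_{t\pm M}\ge L_{f_t}V_{t\pm M-1}$ and subtract twice the equation $V_t=L_{f_t}V_{t-1}$. ∎

DEFINITION. Consider all pairs $(E,\varphi)$ in which $\varphi\in F$ and $E$ is an ergodic set of $Q_\varphi$. The gain of the pair is the constant value of $g_\varphi$ on $E$. Select a pair of largest gain. Among the pairs whose sets are disjoint from those already selected, again select one of largest gain, and continue as long as possible. We write $\gamma(E)$ for the gain of the selected pair with set $E$.

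The selected sets are disjoint. Moreover, *the set of any pair meets a selected set whose gain is at least as large.* Indeed, the first selected set which meets it was chosen while that pair was still available.

LEMMA 4.2. *There is an integer $\Lambda\ge M$, depending only on $S$ and $\delta$, with the following property. Let $t_0\ge M$ and $m=m_{t_0}$. From every point $(s,t_0+\Lambda)$ one can reach a point $(s',t')$ such that $t'\ge t_0$, $s'$ lies in a selected set $E$, and for some $\gamma\le\gamma(E)$,*

$$|D_{t'}(s')-M\gamma|\le m/4,\qquad |D_{t'-M}(s')-M\gamma|\le m/4.$$

PROOF. Put $\eta=\delta^M/2$. Choose positive integers $\nu\le\nu'$ with

$$(1-\eta)^\nu\le\eta^2/4,\qquad(1-\eta)^{\nu'}\le\eta^2/(16\nu).$$

Let $J(\ell)=\lceil M\delta^{-\ell}/\eta\rceil$, and define

$$\ell_0=1,\qquad \ell_u=(\nu'+2)M+\big(J(\ell_{u-1})+1\big)\ell_{u-1},\qquad\Lambda=\ell_{S^2}.$$

*Step 1. We find a stretch of time in which the same transitions keep recurring.* Let $U(i,t,\ell)$ be the set of arcs, that is, ordered pairs of states, which $\pi$ traverses with positive probability during the $\ell$ steps following $(i,t)$. Let $u\ge 0$ be the least integer for which some point $(s_1,t_1)$, reachable from $(s,t_0+\Lambda)$, has $t_1-\ell_u\ge t_0$ and at most $u$ arcs in $U(s_1,t_1,\ell_u)$. The starting point itself shows that $u\le S^2$. Also $u\ge1$, since every step traverses an arc.

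Write

$$U=U(s_1,t_1,\ell_u),\quad \ell=\ell_{u-1},\quad J=J(\ell),\quad b=t_1-\ell_u,$$

$$t_2=t_1-J\ell=b+(\nu'+2)M+\ell.$$

Note that $t_2+M\le t_1$. For $b\le t\le t_1$, let $Z_t$ be the set of states $i$ such that $(i,t)$ is reachable from $(s_1,t_1)$. Then

$$U(i,t,\ell)=U\qquad(i\in Z_t,\ b+\ell\le t\le t_1), \tag{3}$$

because the left side is contained in $U$ and has at least $u$ elements, by the minimality of $u$.

Let $B$ be the set of endpoints of arcs of $U$. By (3) at $(s_1,t_1)$, each $i\in B$ belongs to $Z_t$ for some $t\ge t_1-\ell\ge b+\ell$. By (3) at $(i,t)$, every state of $B$ can be reached from $i$ along arcs of $U$. So the graph $(B,U)$ is strongly connected. Label its cyclic classes $B_t$, periodically in $t$, so that $s_1\in B_{t_1}$ and arcs lead from $B_t$ to $B_{t-1}$. Then $Z_t\subset B_t$ and $B_{t+M}=B_t$.

*Step 2. On this stretch, $D_t$ approaches a constant geometrically.* Call an action $a$ admissible at $i\in B$ if $(i,j)\in U$ whenever $q(j\mid i,a)>0$. The action $f_t(i)$ is admissible when $i\in Z_t$ and $t>b$. Hence each arc of $U$ has positive probability under some admissible action.

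Apply Lemma 2.2(b) to $B$ with the admissible actions, obtaining $\gamma$ and $h$. The cost

$$c(i,a)=\gamma+h(i)-r(i,a)-\sum_jq(j\mid i,a)h(j)$$

of an admissible action is nonnegative, and some rule $\varphi$ takes admissible actions of cost zero throughout $B$. To each arc of $U$ assign the cheapest admissible action which gives it positive probability. Let $\kappa$ be the largest cost of an assigned action.

On $B$ put $y_t=V_t-h-t\gamma$. For admissible $a$,

$$y_t(i)\ge-c(i,a)+\sum_jq(j\mid i,a)\,y_{t-1}(j), \tag{4}$$

with equality if $a=f_t(i)$. For $b\le t\le t_1$ define

$$\alpha_t=\min_{B_t}y_t,\qquad\beta_t=\max_{Z_t}y_t,\qquad w_t=\beta_t-\alpha_t\ge0.$$

Using $\varphi$ in (4) shows that $\alpha_t$ is nondecreasing. Using $f_t$ shows that $\beta_t$ is nonincreasing. So $w_t$ is nonincreasing.

Let $b\le t\le t_1-\ell$. By (3), from any point $(i,t+\ell)$ with $i\in Z_{t+\ell}$, the policy $\pi$ traverses the arc defining $\kappa$ within $\ell$ steps with probability at least $\delta^\ell$. In doing so it pays at least $\kappa$. Thus $\beta_{t+\ell}\le\beta_t-\delta^\ell\kappa$. For $b\le t\le t_2$ it follows that

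$$J\delta^\ell\kappa\le\beta_t-\beta_{t+J\ell}\le\beta_t-\alpha_{t+J\ell}\le w_t,$$

and therefore $M\kappa\le\eta w_t$.

Now let $b\le t\le t_2$ and $i,j\in B_t$. Take a walk of $M$ arcs of $U$ from $i$ to $j$. Starting at $i$, use the actions assigned to these arcs as long as the system follows the walk, and use $\varphi$ once it has left the walk. The total cost of $M$ steps is at most $M\kappa$. The system ends in $B_t$, and ends at $j$ with probability at least $\delta^M=2\eta$. Iterating (4) and minimizing over $i$ gives

$$\alpha_{t+M}-\alpha_t\ge2\eta\,(y_t(j)-\alpha_t)-\eta w_t. \tag{5}$$

Choose $j\in Z_t$ with $y_t(j)=\beta_t$. Then

$$\alpha_{t+M}-\alpha_t\ge\eta w_t,\qquad w_{t+M}\le(1-\eta)w_t\qquad(b\le t\le t_2). \tag{6}$$

Since $\alpha_{t+M}\le\beta_{t+M}\le\beta_t$, inequality (5) also gives $y_t(j)-\alpha_t\le w_t/\eta$ for every $j\in B_t$. If $t\le t_2-M$, this applies at both $t$ and $t+M$, so $y_t(j)$ and $y_{t+M}(j)$ both lie between $\alpha_t$ and $\alpha_t+w_t+w_t/\eta$. Hence

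$$|D_t(j)-M\gamma|\le2w_t/\eta\qquad(j\in B_t,\ b\le t\le t_2-M). \tag{7}$$

*Step 3. We bound $w_b$ in terms of $m$.* Take $j\in B_b$ with $y_b(j)=\alpha_b$. By (6), $D_b(j)-M\gamma\ge\eta w_b$. By Lemma 4.1, $D_{b+\nu M}(j)\ge D_b(j)-\nu m$. Together with (6) and (7), these give

$$\eta w_b-\nu m\le2(1-\eta)^\nu w_b/\eta\le\eta w_b/2.$$

So $w_b\le2\nu m/\eta$. Using (6) and (7) again, with the choice of $\nu'$, we obtain

$$|D_t(j)-M\gamma|\le m/4\qquad(j\in B_t,\ b+\nu'M\le t\le t_2-M). \tag{8}$$

*Step 4. We choose the point.* The set $B$ is closed under $Q_\varphi$, so it contains an ergodic set of $Q_\varphi$. The gain of that set is $\gamma$, since $\varphi$ has cost zero. It therefore shares a state $s'$ with a selected set $E$ having $\gamma(E)\ge\gamma$. By (3), applied at time $t_2-M$, we have $s'\in Z_{t'}$ for some $t'$ with

$$b+(\nu'+1)M\le t'\le t_2-M.$$

Since $s'\in B_{t'}=B_{t'-M}$, inequality (8) applies at both $t'$ and $t'-M$. ∎

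From now on fix $\rho<1$, depending only on $S$ and $\delta$, with $\rho>\rho_0$ and $\rho^\Lambda\ge1-\delta^\Lambda/2$. Since $\Lambda\ge M$, we also have $\rho^M>1-\delta^M$.

LEMMA 4.3. *We have $m_t\le C\rho^t$ for $t\ge M$. Consequently,*

$$D_\tau\le D_t+C\rho^\tau\qquad(0\le\tau\le t,\ \tau\equiv t \bmod M). \tag{9}$$

PROOF. Let $t_0\ge M$ and $m=m_{t_0}$. Given $s$, take $(s',t')$ from Lemma 4.2. Every coordinate of $D_{t'}-D_{t'-M}$ is at least $-m$, and the coordinate $s'$ is at least $-m/2$. The point $(s',t')$ is reached with probability at least $\delta^\Lambda$. Iterating Lemma 4.1 from $t'$ to $t_0+\Lambda$ gives

$$D_{t_0+\Lambda}(s)-D_{t_0+\Lambda-M}(s)\ge-(1-\delta^\Lambda/2)\,m.$$

Thus $m_{t_0+\Lambda}\le\rho^\Lambda m_{t_0}$. Since $m_t\le6M$, the first assertion follows. Summing it over $\tau+M,\tau+2M,\dots,t$ gives (9). ∎

COROLLARY 4.4. *We have $|V_t-tg|\le C$ for all $t$. Also, $g$ is constant on each ergodic set of each $Q_f$.*

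PROOF. Averaging (9) over $t=\tau,\tau+M,\dots$ gives $D_\tau\le Mg+C\rho^\tau$. Summing along a residue class gives $V_t\le tg+C$. In the other direction, $V_t\ge L_{f^*}^tX\ge tg-C$ by (2).

Dividing $V_{t+1}\ge L_fV_t$ by $t$ and passing to the limit gives $g\ge Q_fg$. So within an ergodic set, the states at which $g$ is least form a closed set, which must be the whole set. ∎

DEFINITION. By Lemma 4.3, we may fix $C_0$, depending only on $S$ and $\delta$, such that $m_t/4\le C_0\rho^{t+\Lambda}$ for all $t\ge M$. A point $(s,t)$ is *settled* if $s$ lies in a selected set $E$ and

$$D_t(s)\le M\gamma(E)+C_0\rho^t.$$

The point supplied by Lemma 4.2 is settled. We show next that from a settled point it is nearly optimal to stay in the selected set until shortly before the end.

LEMMA 4.5. *Let $(s,t)$ be settled, and let $(E,\varphi)$ be the selected pair with $s\in E$. Then for $0\le k\le t$,*

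$$(L_\varphi^{t-k}V_k)(s)\ge V_t(s)-C\rho^k.$$

PROOF. Write $\gamma=\gamma(E)$, and on $E$ put $y_\tau=V_\tau-h_\varphi-\tau\gamma$. Then $y_\tau\ge Q_\varphi y_{\tau-1}$ on $E$. Label the cyclic classes $E_\tau$ so that $s\in E_t$ and $Q_\varphi$ leads from $E_\tau$ to $E_{\tau-1}$. The numbers

$$d_\tau=y_t(s)-\min_{E_\tau}y_\tau$$

are nonincreasing in $\tau$. By (2),

$$(L_\varphi^{t-k}V_k)(s)=t\gamma+h_\varphi(s)+(Q_\varphi^{t-k}y_k)(s)\ge V_t(s)-d_k.$$

It remains to show that $d_k\le C\rho^k$.

Let $0\le\tau\le t$ with $\tau\equiv t \bmod M$. By (9) and the definition of a settled point, $D_\tau(s)-M\gamma\le C\rho^\tau$. Summing these inequalities gives

$$y_t(s)-y_\tau(s)\le C\rho^\tau.$$

Taking the least such $\tau$ shows that $y_t(s)\le C$. Hence $d_k\le C$ for $k<M$.

From each state of $E_\tau$, the matrix $Q_\varphi^M$ leads into $E_\tau$, and leads to $s$ with probability at least $\delta^M$. Therefore

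$$d_{\tau+M}\le(1-\delta^M)d_\tau+\delta^M\big(y_t(s)-y_\tau(s)\big)\le(1-\delta^M)d_\tau+C\rho^\tau.$$

Since $1-\delta^M<\rho^M$, this gives $d_\tau\le C\rho^\tau$ for all $\tau\le t$ congruent to $t$. Monotonicity gives the remaining values of $k$. ∎

THEOREM 4.6. *There are $C$ and $\rho<1$, depending only on $S$ and $\delta$, with the following property. For all returns $\theta$, all $k\ge1$ and all $n\ge2k$, there is a $p\in F^{2k+1}$ such that*

$$0\le V_n(s)-V_n^p(s)\le C\rho^k\|\theta\|\quad\text{for every } s.$$

PROOF. By homogeneity we may assume $\|\theta\|\le1$. Call a selected set *active* if it contains a state $s$ such that $(s,t)$ is settled for some $t$ with $n-k\le t\le n$. Let $f$ agree on each active set with the rule selected for that set, and agree with $f^*$ elsewhere. This is possible because the selected sets are disjoint.

We first show that

$$L_f^{n-2k}V_k\ge V_{n-k}-C. \tag{10}$$

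Each active set is closed under $Q_f$, and $g$ is constant on it. Since $Q_{f^*}g=g$, it follows that $Q_fg=g$.

Let $E$ be active, with settled point $(s,t)$, $t\ge n-k$. Corollary 4.4, Lemma 4.5 with $k=0$, and (2) give

$$tg(s)-C\le V_t(s)\le t\gamma(E)+C.$$

So $g_f\ge g-C/(n-k)$ on $E$. Any other ergodic set of $Q_f$ is disjoint from the active sets. It is therefore an ergodic set of $Q_{f^*}$ on which $f=f^*$, and $g_f=g$ there. Applying $Q_f^*$, which fixes both $g_f$ and $g$, we get $g_f\ge g-C/(n-k)$ in every state. Now (2) and Corollary 4.4 give

$$L_f^{n-2k}V_k\ge(n-2k)g_f+kg-C\ge(n-k)g-C\ge V_{n-k}-C,$$

which is (10).

Consider the following procedure, started from any state with $n$ steps remaining. Follow $\pi$ until a settled point is met or $k$ steps have been made, whichever comes first, and call the point reached $(s_*,t_*)$. Then use $f$ until $k$ steps remain, and finish with $\pi$. Since $\pi$ is optimal, the loss of this procedure is the expectation of

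$$V_{t_*}(s_*)-(L_f^{t_*-k}V_k)(s_*).$$

If $(s_*,t_*)$ is settled, then $s_*$ lies in an active set, and this quantity is at most $C\rho^k$ by Lemma 4.5. Otherwise $t_*=n-k$, and it is at most $C$ by (10).

If $k\ge M$, then $n-k\ge M$, so Lemma 4.2 applies to each of the first $\lfloor k/\Lambda\rfloor$ blocks of $\Lambda$ steps. In each block, whatever the state at its start, $\pi$ meets a settled point with probability at least $\delta^\Lambda$. The second case thus has probability at most

$$(1-\delta^\Lambda)^{\lfloor k/\Lambda\rfloor}\le C\rho^k.$$

For $k<M$ the bound $C\rho^k$ on this probability is trivial. Hence the procedure loses at most $C\rho^k$.

After its first $k$ steps, the procedure uses $f$ for $n-2k$ steps and then $\pi$. Its return is therefore at most $T^kL_f^{n-2k}T^kX$. This vector is $V_n^p$ for a suitable $p$. ∎

THEOREM 4.7. *There are $C$ and $\rho<1$, depending only on $S$ and $\delta$, such that for all returns $\theta$, all $k\ge1$, all $n\ge3k$ and every initial distribution $\mu$,*

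$$\Big|\mu V_n-\max_{p\in F^{2k+1}}\mu\big[nG_p(\theta)+H_{p,n}(\theta)\big]\Big|\le C\rho^k\|\theta\|.$$

*In particular, (1) holds.*

PROOF. By Theorem 4.6, $0\le\mu V_n-\max_p\mu V_n^p\le C\rho^k\|\theta\|$. Apply Lemma 3.1, noting that $k\rho_0^k\le C\rho^k$. ∎

Brown's theorem is now recovered as follows.

COROLLARY 4.8. *For each $\theta$, the sequence $V_n-ng$ converges along every residue class modulo $N$. Any modulus with this property for all $\theta$ is a multiple of $N$.*

PROOF. Fix $\theta$, $s$ and $k$. Dividing (1) by $n$ shows that $\max_pG_p(s)=g(s)$. Hence $\max_p[n(G_p-g)+H_{p,n}](s)$ is eventually constant along each residue class. The upper and lower limits of $V_n(s)-ng(s)$ along the class are therefore finite and differ by at most $2C\rho^k\|\theta\|$. Let $k\to\infty$.

For the second assertion, let $E$ be an ergodic set of $Q_\varphi$ with period $d$. Put $r(s,\varphi(s))=0$ for $s\in E$, and $r=-2$ for all other pairs. Let $X$ be the indicator of one cyclic class of $E$. By induction, $V_n=Q_\varphi^nX$ on $E$, and this sequence has least period $d$. ∎

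## 5. Side constraints and nonlinear criteria.

In this section the initial distribution $\mu$ is fixed, and policies may randomize and use the history. With an $n$-step policy associate the vector $x$ which lists the expected number of uses of each pair $(s,a)$, followed by the distribution of the final state. Its expected return is $\theta\cdot x$.

Let $K_n$ be the set of these vectors. It is a polytope, since the $n$-step policies are, in law, the mixtures of the finitely many nonrandomized ones. Its support function is $\theta\mapsto\mu V_n$.

LEMMA 5.1. *For each $k\ge1$ and each residue $j$ modulo $N$, there is a polytope $\Pi_{k,j}$ of pairs $(z,\xi)$ with the following property. For $n\ge3k$ and $n\equiv j$, the Hausdorff distance in the $\ell^1$ norm between $K_n$ and*

$$\{nz+\xi:(z,\xi)\in\Pi_{k,j}\}$$

*is at most $C\rho^k$. The projection $K$ of $\Pi_{k,j}$ on its first component does not depend on $k$ or $j$, and $K_n/n\to K$.*

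PROOF. Write $\mu G_p(\theta)=\theta\cdot z_p$ and, for $n\equiv j$, $\mu H_{p,n}(\theta)=\theta\cdot\xi_{p,j}$. Let $\Pi_{k,j}$ be the convex hull of the pairs $(z_p,\xi_{p,j})$. The Hausdorff distance between two compact convex sets is the largest absolute difference of their support functions on the dual unit ball. So the first assertion is Theorem 4.7. Dividing by $n$ shows that the projection has support function $\theta\mapsto\mu g$, which gives the rest. ∎

THEOREM 5.2. *Let $\Phi$ be a real function on the Euclidean space containing the $K_n$. Suppose that it is either continuously differentiable, or locally Lipschitz and semialgebraic. Put*

$$W_n=\max_{x\in K_n}n\Phi(x/n),\qquad W=\max_{z\in K}\Phi(z).$$

*Then $W_n-nW$ converges along every residue class modulo $N$.*

PROOF. Let $c$ be a Lipschitz constant for $\Phi$, in the $\ell^1$ norm, on a fixed compact neighborhood of $K$. Fix $j$ and $k$, and put

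$$\psi(t)=\max_{(z,\xi)\in\Pi_{k,j}}\Phi(z+t\xi).$$

Then $\psi(0)=W$. By Lemma 5.1, for all large $n\equiv j$,

$$\big|W_n-nW-n[\psi(1/n)-\psi(0)]\big|\le cC\rho^k.$$

The function $\psi$ has a finite right derivative at 0. If $\Phi$ is continuously differentiable, this is Danskin's theorem [6]: the derivative is the maximum of $\nabla\Phi(z)\cdot\xi$ over the pairs in $\Pi_{k,j}$ with $\Phi(z)=W$. In the other case $[\psi(t)-\psi(0)]/t$ is bounded near 0, and is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of $t>0$ is monotone on some interval $(0,\epsilon)$ [7], so the quotient has a limit.

Thus the upper and lower limits of $W_n-nW$ along the class are finite and differ by at most $2cC\rho^k$. Since $c$ does not depend on $k$, they are equal. ∎

Now let $c_1,\dots,c_d$ be cost functions of the pair $(s,a)$, so that $c_i\cdot x$ is an expected total cost. Let $b_1,\dots,b_d$ be the allowed costs per step.

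COROLLARY 5.3. *Suppose that some $z\in K$ has $c_i\cdot z<b_i$ for all $i$. Put*

$$W_n=\max\{\theta\cdot x: x\in K_n,\ c_i\cdot x\le nb_i\text{ for all }i\},$$

$$W=\max\{\theta\cdot z: z\in K,\ c_i\cdot z\le b_i\text{ for all }i\}.$$

*Then $W_n$ is defined for all large $n$, and $W_n-nW$ converges along every residue class modulo $N$.*

PROOF. There is an $\epsilon>0$ such that $K$, and each $K_n/n$ with $n$ large, contains a point $z^0$ with $c_i\cdot z^0\le b_i-\epsilon$ for all $i$. Put

$$v(z)=\max\{0,\ \max_i(c_i\cdot z-b_i)\}.$$

If $z$ lies in the same set as $z^0$, then so does

$$z'=\frac{\epsilon z+v(z)z^0}{\epsilon+v(z)},$$

and $z'$ satisfies the constraints. All points of these sets have $\ell^1$ norm at most 2. Hence $\theta\cdot z'\ge\theta\cdot z-\lambda v(z)$, where $\lambda=4\|\theta\|/\epsilon$.

On each of these sets, the constrained maximum of $\theta\cdot z$ therefore equals the unconstrained maximum of the piecewise linear function $\Phi(z)=\theta\cdot z-\lambda v(z)$. Apply Theorem 5.2. ∎

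EXAMPLE 5.4. Take Example 3.2 with $\epsilon=1$ and $n\ge2$, and start in state 1. Charge one unit for each step spent in state 2, and allow an expected charge of at most $n/2$.

If $u$ is the probability of ever moving and $y$ is the expected charge, then $y\le(n-1)u$ and the return is $y-u$. So it is optimal to move at once with probability $n/(2n-2)$ and otherwise never to move. This gives

$$W_n=\frac n2-\frac12-\frac1{2(n-1)}.$$

Thus $W_n-nW\to-1/2$, and the convergence is not geometric, in contrast to the unconstrained case. The Lagrange multiplier of the long-run problem is 1. With that multiplier the $n$-step Lagrangian has value exactly $n/2$, so Brown's theorem applied to it gives the limit 0 instead of $-1/2$.
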